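# The control sets of a linear control system on a solvable Lie group of any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all the control sets, with or without interior points, of a linear control system on a connected solvable Lie group. We assume that the subgroup generated by the positive orbit of the identity is closed, which is automatic on simply connected groups. We also impose an algebraic condition on the eigenvalue zero of the drift, which is automatic in dimension at most four and for semisimple derivations. We prove that either there is a continuum of control sets, all with empty interior, or one control set contains all the others in its closure. The latter has nonempty interior if and only if the Lie algebra rank condition holds. Without the algebraic condition the result fails in dimension five, and in dimension eleven the control sets can be all closed and of any positive finite number.

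## 1 Introduction

The system $\dot x=Ax+Bu$ on a Euclidean space has a drift whose flow consists of automorphisms, and control vector fields that are invariant under translations. Both properties make sense on a Lie group. They define the linear control systems introduced by Markus [14] for matrix groups and by Ayala and Tirao [4] in general. By a theorem of Jouan [13], these systems and their projections to homogeneous spaces model the transitive control-affine systems whose vector fields are complete and generate a finite dimensional Lie algebra.

With bounded controls, controllability usually fails, and one looks for the maximal regions where it holds approximately. These are the control sets. Ayala and Da Silva [1] found all of them for one-input systems on the nonabelian group of dimension two. There are either infinitely many or exactly one, and in the second case its interior is nonempty precisely under the Lie algebra rank condition (LARC).

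In higher dimension, most results concern control sets with nonempty interior. On solvable groups their uniqueness was proved in [3] when the positive orbit of the identity is open, and existence and uniqueness in [11, 7] under the LARC and a compactness hypothesis. Recently Da Silva [8] obtained uniqueness without these openness and compactness hypotheses. Control sets with empty interior have been computed on several groups of dimension three [2, 9, 10]. For stable derivations, Souza [15] described the control sets through the recurrent points of the drift.

Our goal is to extend the main theorem of [1] to any dimension and any number of inputs, with no stability or rank assumption. Let $H$ be the subgroup generated by the positive orbit of the identity, and assume it is closed. Under an algebraic condition $(*)$, we show that a system has either a continuum of control sets, all with empty interior, or a *dominant* control set, whose closure contains every control set. The dominant control set has nonempty interior if and only if the LARC holds. Condition $(*)$ is not needed when some control set contains a nonempty open subset of $H$. In particular, under the LARC, the control set studied in [3, 7, 8] is dominant whenever it exists.

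For a class of systems that includes those of [1], one inclusion between subalgebras decides which alternative occurs. We also show that $(*)$ always holds up to dimension four, and that without it the theorem is false in dimension five.

Section 2 fixes the notation and introduces two relations on $H$. Section 3 states the results and proves the main theorem case by case. At its end we recover the theorem of [1] and construct the counterexamples.

## 2 Preliminaries

### 2.1 Control systems and control sets

Let $\Omega\subset\mathbb R^m$ be compact and convex with $0\in\operatorname{int}\Omega$, and let $\mathcal U$ be the set of piecewise constant functions with values in $\Omega$. For a control system with solutions $\phi(t,x,u)$, $u\in\mathcal U$, put
$$\mathcal O^+(x)=\{\phi(t,x,u):t\ge0,\ u\in\mathcal U\},\qquad \mathcal O^-(x)=\{y:x\in\mathcal O^+(y)\}.$$
A nonempty set $\mathcal C$ is a *control set* [5] if it is maximal among the sets satisfying:

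(i) for each $x\in\mathcal C$, some $u\in\mathcal U$ gives $\phi(\mathbb R_+,x,u)\subset\mathcal C$;

(ii) $\mathcal C\subset\operatorname{cl}\mathcal O^+(x)$ for each $x\in\mathcal C$.

The relation $y\in\operatorname{cl}\mathcal O^+(x)$ is transitive. Hence every nonempty set with (i) and (ii), for instance an equilibrium, lies in exactly one control set. Distinct control sets are disjoint, so there is at most a continuum of them. By staying in $\mathcal C$ for a long time and then using (ii), we get
$$x,y\in\mathcal C\ \implies\ \phi(t_n,x,u_n)\to y\ \text{ for some } t_n\to+\infty,\ u_n\in\mathcal U.\tag{1}$$

We call a control set *dominant* if its closure contains every control set. There is at most one, because the union of two dominant control sets satisfies (i) and (ii).

### 2.2 Linear control systems on solvable groups

Let $G$ be a connected solvable Lie group with Lie algebra $\mathfrak g$. A *linear control system* on $G$ is
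$$\dot g=\mathcal X(g)+\sum_{j=1}^m u_jY_j(g),\qquad u\in\mathcal U,\tag{$\Sigma$}$$
where the $Y_j\in\mathfrak g$ are right-invariant and the flow $\varphi_t$ of $\mathcal X$ consists of automorphisms. We write $(d\varphi_t)_e=e^{tD}$, where $D$ is a derivation.

Let $\mathfrak b=\operatorname{span}\{Y_1,\dots,Y_m\}$. Let $\mathfrak h$ be the smallest $D$-invariant subalgebra containing $\mathfrak b$, and $H$ its connected subgroup. This is the subgroup generated by $\mathcal O^+(e)$. The LARC means $\mathfrak h=\mathfrak g$. The solutions satisfy
$$\phi(t,g,u)=\phi(t,e,u)\,\varphi_t(g),\qquad \phi(t,e,u)\in H.$$

**Throughout the paper $H$ is assumed to be closed.** This holds under the LARC. It also holds if $G$ is simply connected, since then every connected Lie subgroup is closed.

Let $\mathfrak g^+,\mathfrak g^0,\mathfrak g^-$ be the sums of the real generalized eigenspaces of $D$ for eigenvalues with positive, zero and negative real part. Let $G^+,G^0,G^-$ be the corresponding connected subgroups. By [6, Proposition 2.9]:

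- $G^0$ normalizes $G^\pm$, and the subgroups $G^0$, $G^\pm$, $G^{\pm,0}:=G^\pm G^0$ are closed;
- $G^{+,0}\cap G^{-,0}=G^0$ and $G^{\pm,0}\cap G^\mp=\{e\}$;
- $G=G^{+,0}G^-=G^{-,0}G^+$.

Thus the product maps $G^{\pm,0}\times G^\mp\to G$ are diffeomorphisms, in either order of the factors. As $t\to+\infty$, $\varphi_{\pm t}\to e$ uniformly on compact subsets of $G^\mp$. The same notation and facts apply to $H$.

Let $\mathfrak n$ be the nilradical of $\mathfrak h$. By solvability it contains $[\mathfrak h,\mathfrak h]$ and $D\mathfrak h$. Put $\mathfrak f=\mathfrak n\cap\ker D$, and let $F\subset H^0$ be its connected subgroup, which is fixed pointwise by $\varphi$. Our algebraic condition is
$$\mathfrak h=\mathfrak b+D\mathfrak h+\mathfrak f.\tag{$*$}$$
It is weaker than $\mathfrak h=\mathfrak b+D\mathfrak h$, which is the Hautus test on $\mathfrak h$ at the eigenvalue zero.

Finally, we call $\Sigma$ *regular* if some control set contains a nonempty open subset of $H$.

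### 2.3 Two relations on $H$

We use the standard lift of $\Sigma$ to a semidirect product. The group $\widehat H=H\rtimes_\varphi\mathbb R$ acts on $G$ by $(a,t)\cdot g=a\varphi_t(g)$, and
$$s\cdot(gh)=(s\cdot g)\varphi_t(h)\qquad\text{for } s=(a,t).\tag{2}$$
The set $S=\{(\phi(t,e,u),t):t\ge0,\ u\in\mathcal U\}$ is a semigroup, and $\mathcal O^+(g)=S\cdot g$. Its infinitesimal generators $(\sum u_jY_j,1)$, $u\in\Omega$, generate the Lie algebra of $\widehat H$. By Krener's theorem [5, Theorem A.4.4], the identity lies in the closure of $\operatorname{int}S$. Moreover $S(\operatorname{int}S)S\subset\operatorname{int}S$, and $t>0$ on $\operatorname{int}S$.

For $x,y\in H$ we write:

- $x\Rightarrow y$ if $y\in(\operatorname{int}S)\cdot x$;
- $x\rightsquigarrow y$ if $s_n\cdot x_n\to y$ for some $x_n\to x$ in $H$ and some $s_n=(a_n,t_n)\in S$ with $t_n\to+\infty$.

The first relation is open in $H\times H$, since it says that $(y\varphi_t(x)^{-1},t)\in\operatorname{int}S$ for some $t$. The second is that of the prolongational limit sets of [16].

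**2.1 Lemma:** The following hold.

1. If $\mathcal C\subset H$ is a control set and $x,y\in\operatorname{cl}\mathcal C$, then $x\rightsquigarrow y$.
2. If $x\rightsquigarrow y$, then $xh^-\rightsquigarrow yh^+$ for all $h^-\in H^-$ and $h^+\in H^+$.
3. These conditions are equivalent: (a) $\Sigma$ is regular; (b) $x\rightsquigarrow y\Rightarrow x$ for some $x,y\in H$; (c) $x\Rightarrow x$ for some $x\in H$. In case (c), the sets $\mathcal O^\pm(x)$ are open in $H$, and their intersection lies in a control set.

**Proof:** 1. This follows from (1) by a diagonal argument.

2. By (2), $s_n\cdot\big(x_nh^-\varphi_{-t_n}(h^+)\big)=(s_n\cdot x_n)\varphi_{t_n}(h^-)h^+$. The initial points tend to $xh^-$ and the final ones to $yh^+$.

3. Suppose a control set contains an open set $W\neq\emptyset$ of $H$. Take $y\in W$, and $s\in\operatorname{int}S$ so close to the identity that $x=s\cdot y\in W$. Then (1) gives (b).

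If (b) holds, openness gives $s_n\cdot x_n\Rightarrow x_n$ for large $n$, so $x_n\Rightarrow x_n$.

If $x\Rightarrow x$, then $\mathcal O^+(x)=\{y:x\Rightarrow y\}$ and $\mathcal O^-(x)=\{y:y\Rightarrow x\}$ are open. Their intersection is the union of the periodic trajectories through $x$, so it satisfies (i) and (ii). $\square$

The next two lemmas show that one return modulo $F$ produces many trajectories.

**2.2 Lemma:** Let $\psi$ be an automorphism of a connected solvable Lie group $P$ such that all eigenvalues of $(d\psi)_e$ have modulus at least one. For any neighborhood $U$ of $e$, the increasing sets $U_n=U\psi(U)\cdots\psi^{n-1}(U)$ cover $P$.

**Proof:** We pass to the universal cover and use induction on the derived length. The last nontrivial derived subgroup $V$ is a closed, normal, $\psi$-invariant vector group. Let $B\subset U\cap V$ be a ball centered at the origin.

The union of the sets $B+\psi B+\dots+\psi^{n-1}B$ is convex and symmetric. If it were not $V$, a functional $\ell\neq0$ would be bounded on it, so $\sum_k\|\ell\circ\psi^k\|<\infty$. This is impossible, because $\psi|_V$ has no eigenvalue of modulus less than one. Hence $V\subset\bigcup_kU_k$.

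By induction, $P=\bigcup_nU_nV$. Finally, $U_nV=U_n\psi^n(V)\subset\bigcup_kU_{n+k}$. $\square$

**2.3 Lemma:** Let $g\in H$ and $f\in F$ satisfy $g\Rightarrow gf$. For any $p\in H^{-,0}$ and $q\in H^{+,0}$ there is $k\ge1$ with $gp\Rightarrow gqf^k$.

**Proof:** Take $(a,T)\in\operatorname{int}S$ with $a\varphi_T(g)=gf$, and put $\psi(h)=f\varphi_T(h)f^{-1}$. On $\mathfrak h$, the map $\operatorname{Ad}(f)$ is unipotent and commutes with $e^{TD}$. So Lemma 2.2 applies to $\psi$ on $H^{+,0}$ and to $\psi^{-1}$ on $H^{-,0}$.

Choose a neighborhood $U$ of $e$ in $H$ such that $s_v=(gvg^{-1}a,T)\in\operatorname{int}S$ for $v\in U$. Since $s_v\cdot(ghf^j)=gv\psi(h)f^{j+1}$, we have
$$gh\Rightarrow gh'f^n\qquad\text{whenever } h'\in U_n\psi^n(h).$$
Put $U'=\psi^{-1}(U^{-1})$. For large $n$, Lemma 2.2 gives $q\in U_n$ and
$$p\in U'\psi^{-1}(U')\cdots\psi^{-(n-1)}(U')=\psi^{-n}(U_n^{-1}).$$
The last relation means $e\in U_n\psi^n(p)$. Therefore $q\in U_n\psi^n\big(U_n\psi^n(p)\big)=U_{2n}\psi^{2n}(p)$, and $k=2n$ works. $\square$

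**2.4 Remark:** For $f=e$ the lemma gives $gH^{\pm,0}\subset\mathcal O^\pm(g)$. These inclusions are due to Da Silva; see [6] for $g=e$ and [8, Theorem 3.9] in general. We need $f\ne e$ for the systems that are not regular.

## 3 The control sets of linear control systems on solvable groups

We begin with the main result.

**3.1 Theorem:** Let $\Sigma$ be a linear control system on a connected solvable Lie group, with $H$ closed. Assume that $\Sigma$ satisfies $(*)$ or is regular.

1. If $\mathfrak g^0\not\subset\mathfrak h$, or if $\Sigma$ is not regular, then $\Sigma$ has a continuum of control sets. All have empty interior and none is dominant.
2. If $\mathfrak g^0\subset\mathfrak h$ and $\Sigma$ is regular, then $\Sigma$ has a unique dominant control set. Its interior is nonempty if and only if the LARC holds. It is the only control set when $\mathfrak h^+=0$.

Moreover, if $\mathfrak h=\mathfrak b+D\mathfrak h$, then $\Sigma$ is regular, so the inclusion $\mathfrak g^0\subset\mathfrak h$ alone decides between 1 and 2. Condition $(*)$ holds whenever $\dim\mathfrak h\le4$, and whenever $\ker D^2=\ker D$ on $[\mathfrak h,\mathfrak h]$.

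The last condition covers all semisimple derivations, all systems on Heisenberg groups, and the systems of [7]. The next result shows that the hypothesis cannot be omitted and that dimension four is optimal.

**3.2 Theorem:** There are linear control systems with each of the following properties.

1. The group is simply connected and nilpotent of dimension five, the LARC holds, and there is exactly one control set, which has empty interior.
2. The group is simply connected and solvable of dimension ten, and the family of control sets is countably infinite.
3. The group is simply connected and solvable of dimension eleven, and there are exactly $n$ control sets, for any prescribed $n\ge1$.

In each example all control sets are closed.

Theorem 3.1 follows from Propositions 3.4, 3.7, 3.9 and 3.10 and Lemma 3.8. Theorem 3.2 is proved in Section 3.6.

### 3.1 The position of the control sets relative to $H$

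**3.3 Lemma:** Let $\mathcal C$ be a control set of $\Sigma$.

1. $\mathcal C\subset HG^0$.
2. If $\operatorname{cl}\mathcal C$ meets $H$, then $\mathcal C\subset H$.
3. If $\operatorname{int}\mathcal C\ne\emptyset$, then $H=G$.

**Proof:** 1. Let $y\in\mathcal C$. By (1), $y_n=a_n\varphi_{t_n}(y)\to y$ with $a_n\in H$ and $t_n\to+\infty$. The sets $HG^{\pm,0}=H^\mp G^{\pm,0}$ are closed.

Write $y^{-1}\in zG^{+,0}$ with $z\in G^-$. Then $y_n\varphi_{t_n}(z)\in a_nG^{+,0}$, and in the limit $y\in HG^{+,0}$. Write also $y_n^{-1}\in z_nG^{-,0}$, where $z_n\in G^+$ converges. Then $y\varphi_{-t_n}(z_n)\in\varphi_{-t_n}(a_n^{-1})G^{-,0}$, so $y\in HG^{-,0}$.

Thus $y=h_1q=h_2p$ with $h_i\in H$, $q\in G^{+,0}$ and $p\in G^{-,0}$. Decompose $h_2^{-1}h_1=k_1k_2$ with $k_1\in H^{-,0}$ and $k_2\in H^+$. Then $k_2q=k_1^{-1}p\in G^{+,0}\cap G^{-,0}=G^0$, and $y\in HG^0$.

We prove 2 and 3 together. First we recall a fact about a linear flow $e^{tA}$ on a vector space or on its projective space (compare [12]). Let $A=A_e+A_h+A_n$ be the decomposition into commuting elliptic, hyperbolic and nilpotent parts, and choose an inner product making $A_e$ skew-symmetric. For $v\neq0$,
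$$e^{tA}v=t^ke^{\lambda t}\big(e^{tA_e}w+o(1)\big)\quad(t\to+\infty),\qquad w\ne0,\quad A_hw=\lambda w,\quad A_nw=0.$$
It follows that, in both spaces, the flow agrees with the isometries $e^{tA_e}$ on recurrent points. Given a fixed point $v_0$ or $[v_0]$, put respectively
$$\kappa(v)=|v-v_0|^2,\qquad \kappa([v])=1-\frac{\langle v,v_0\rangle^2}{|v|^2|v_0|^2}.$$
Then $\kappa$ is analytic, vanishes only at that fixed point, and is constant on every recurrent orbit.

Assume the hypothesis of 2 or of 3, and fix $y\in\mathcal C$. Let $L$ be a closed connected $\varphi$-invariant subgroup of least dimension containing $H\cup\mathcal C$. Consider an analytic map $\pi$ from $L$ to a vector space or a projective space such that

- $\pi(hg)=\pi(g)$ for $h\in H$;
- $\pi\circ\varphi_t=e^{tA}\circ\pi$ for some linear map $A$;
- $L'=\pi^{-1}(\pi(e))$ is a subgroup.

We claim that $\pi$ is constant. By (1), $\pi(y)$ is recurrent. Hence $\kappa\circ\pi$ is constant on $\operatorname{cl}\mathcal O^+(y)\supset\operatorname{cl}\mathcal C$, where $\kappa$ is attached to the fixed point $\pi(e)$. In item 2 this constant is zero. The connected set $\operatorname{cl}\mathcal O^+(y)$ then lies in $L'$ and meets $H$, so it lies in the identity component of $L'$. Minimality gives $L'=L$. In item 3 we have $L=G$, and analyticity makes $\kappa\circ\pi$ constant on $G$, hence zero. This proves the claim.

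Apply the claim to $\pi(g)=\operatorname{Ad}(g^{-1})\mathfrak h$, using the Plücker embedding. It shows that $H$ is normal in $L$. Applied to the adjoint representation of $L/H$, it shows that $L/H$ is abelian. Applied to the quotient of $L/H$ by its maximal torus, it shows that $L/H$ is a torus.

A flow of automorphisms of a torus is trivial, so $\operatorname{cl}\mathcal C\subset Hy$. In item 2 this coset is $H$. In item 3 it has interior points, so $H=G$. $\square$

### 3.2 The case $\Sigma$ regular and $\mathfrak g^0\subset\mathfrak h$

Fix $x\in H$ with $x\Rightarrow x$, and let $\mathcal C$ be the control set containing $\mathcal O^+(x)\cap\mathcal O^-(x)$. Remark 2.4 and (2) give
$$\mathcal O^+(x)H^{+,0}=\mathcal O^+(x),\qquad\mathcal O^-(x)H^{-,0}=\mathcal O^-(x).\tag{3}$$
Indeed, $(s\cdot x)q=s\cdot(x\varphi_{-t}(q))$, and $s\cdot z=x$ implies $s\cdot(zp)=x\varphi_t(p)$.

**3.4 Proposition:** If $\Sigma$ is regular and $\mathfrak g^0\subset\mathfrak h$, then $\mathcal C$ is dominant, and $\operatorname{int}\mathcal C\neq\emptyset$ if and only if the LARC holds. No other control set meets $\mathcal O^-(x)$. If $\mathfrak h^+=0$, there is no other control set.

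**Proof:** By Lemma 3.3, every control set lies in $H$. Since $\mathcal C$ contains a nonempty open subset of $H$, the statement about its interior follows.

Let $y$ belong to a control set $\mathcal C'$. Take $s_n=(a_n,t_n)\in S$ with $t_n\to+\infty$ and $s_n\cdot y\to y$. Choose $h^\pm\in H^\pm$ with
$$yh^-\in xH^{+,0}\subset\mathcal O^+(x),\qquad yh^+\in xH^{-,0}\subset\mathcal O^-(x).$$
The points $y_n^+=s_n\cdot(yh^-)=(s_n\cdot y)\varphi_{t_n}(h^-)$ lie in $\mathcal O^+(x)$ and tend to $y$. The points $y_n^-=y\varphi_{-t_n}(h^+)$ also tend to $y$. They lie in $\mathcal O^-(x)$ for large $n$, because this set is open and $s_n\cdot y_n^-\to yh^+$.

Write $(y_n^+)^{-1}y_n^-=q_np_n^{-1}$, where $q_n\in H^{+,0}$ and $p_n\in H^-$ tend to $e$. By (3),
$$y_n^+q_n=y_n^-p_n\in\mathcal O^+(x)\cap\mathcal O^-(x)\subset\mathcal C.$$
These points tend to $y$, so $\mathcal C$ is dominant.

If also $y\in\mathcal O^-(x)$, then $\mathcal C\cup\mathcal C'$ satisfies (i) and (ii), so $\mathcal C'=\mathcal C$. When $\mathfrak h^+=0$, (3) gives $\mathcal O^-(x)=H$. $\square$

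**3.5 Remark:** In general $\operatorname{cl}\mathcal C\setminus\mathcal C$ can contain other control sets. The system $\dot x=x+u$, $|u|\le1$, has the control sets $(-1,1)$, $\{-1\}$ and $\{1\}$; see [2] for examples on $SE(2)$. So "dominant" cannot be replaced by "only" in Theorem 3.1. The next proposition explains why no such sets appear in [1].

**3.6 Proposition:** In the situation of Proposition 3.4, assume that $m=1$, that $\dim\mathfrak h^+=1$, and that there is a nontrivial continuous $\varphi$-invariant homomorphism $\chi:H\to\mathbb R$. Then $\mathcal C$ is the only control set.

**Proof:** Let $\mathfrak h^+=\mathbb RW$ and $DW=\lambda W$, $\lambda>0$. Identify $H/H^{-,0}$ with $\mathbb R$ through $z\mapsto\exp(zW)H^{-,0}$. The drift induces $\lambda z\partial_z$. The algebra $\mathfrak h$ induces a finite dimensional algebra of analytic vector fields that contains $\partial_z$ and is normalized by $z\partial_z$. It is therefore spanned by monomials $z^k\partial_z$, and solvability forces $k\le1$. So the induced system is
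$$\dot z=\lambda z+u(\theta z+\eta).$$
The vector $Y_1$ lies in no proper $D$-invariant subalgebra of $\mathfrak h$. Hence $\eta\ne0$ and $d\chi(Y_1)\ne0$.

By (3), $\mathcal O^-(x)$ is the preimage of a set $I\subset\mathbb R$. The proof of Proposition 3.4, with $y=e$, gives $0\in\operatorname{cl}I$. Near $0$ both directions of motion are available, so $I\supset(-\delta,\delta)$ for some $\delta>0$.

Suppose a control set contains a point $y\notin\mathcal O^-(x)$. Take $\phi(t_n,y,u_n)\to y$ as in (1), and let $z_n(t)$ be the projected trajectories. Then $|z_n(t)|\ge\delta$. Applying $\chi$ gives $\int_0^{t_n}u_n\,dt\to0$.

Near a zero of $\theta z+\eta$, all velocities have the same sign and are bounded away from $0$. Such a point is crossed at most once, and trajectories leave a neighborhood of it for good within a bounded time. Since $z_n(t_n)\to z_n(0)$, which does not depend on $n$, the trajectory $z_n$ avoids this point for large $n$. Consequently
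$$\int_{z_n(0)}^{z_n(t_n)}\frac{dz}{\theta z+\eta}-\int_0^{t_n}u_n\,dt=\int_0^{t_n}\frac{\lambda z_n}{\theta z_n+\eta}\,dt.$$
The left side tends to zero. The last integrand has constant sign and modulus at least $\lambda/(|\theta|+|\eta|/\delta)$. This contradicts $t_n\to+\infty$. $\square$

### 3.3 The case $\Sigma$ regular and $\mathfrak g^0\not\subset\mathfrak h$

**3.7 Proposition:** If $\Sigma$ is regular and $\mathfrak g^0\not\subset\mathfrak h$, there is a continuum of control sets. All have empty interior and none is dominant.

**Proof:** We first find a $D$-invariant subalgebra $\mathfrak q\subset\mathfrak g^0$ in which $\mathfrak p=\mathfrak q\cap\mathfrak h$ is a proper ideal. Let $\mathfrak d=[\mathfrak g^0,\mathfrak g^0]$. If $\mathfrak d\subset\mathfrak h$, take $\mathfrak q=\mathfrak g^0$. Otherwise take the normalizer of $\mathfrak d\cap\mathfrak h$ in $\mathfrak d$, which is strictly larger than $\mathfrak d\cap\mathfrak h$ because $\mathfrak d$ is nilpotent.

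The spectrum of $D$ on $\mathfrak q/\mathfrak p$ is imaginary. So there is an invariant line or plane on which $e^{tD}$ acts by isometries of some Euclidean norm. Lift it linearly to $E\subset\mathfrak q$, and call the lifted isometries $\rho_t$. Then $E\cap\mathfrak h=0$, and $e^{tD}Z-\rho_tZ\in\mathfrak p$ for $Z\in E$. As $\mathfrak p$ is an ideal of $\mathfrak q$,
$$\varphi_t(\exp Z)=h_t(Z)\exp(\rho_tZ),\qquad h_t(Z)\in H,\tag{4}$$
where $h_t$ is continuous and $h_t(0)=e$.

By regularity, some $(a,T)\in\operatorname{int}S$ fixes a point $x\in H$. Choose $\varepsilon>0$ such that, on the ball $|Z|\le\varepsilon$ of $E$, the map $Z\mapsto H\exp Z$ is injective and
$$s_Z=\big(xh_T(Z)^{-1}x^{-1}a,\,T\big)\in S.$$
By (4), $s_Z\cdot(x\exp Z)=x\exp(\rho_TZ)$. Concatenation gives a trajectory that passes through $x\exp(\rho_{kT}Z)$ at time $kT$. It returns arbitrarily close to its initial point at arbitrarily large times. Its image therefore satisfies (i) and (ii), and lies in a control set $\mathcal C_Z$. By (4) again,
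$$\mathcal C_Z\subset\operatorname{cl}\mathcal O^+(x\exp Z)\subset H\exp\{Z'\in E:|Z'|=|Z|\}.$$
Different values of $|Z|\in(0,\varepsilon]$ thus give different control sets, all disjoint from $H$.

Since $H\ne G$, every control set has empty interior by Lemma 3.3. A dominant control set would have the equilibrium $e$ in its closure. By the same lemma it would lie in $H$, and its closure could not contain $\mathcal C_Z$ for $Z\ne0$. $\square$

### 3.4 The case $\Sigma$ not regular

In [11, 7], control sets are obtained from fixed points of the maps $g\mapsto\phi(T,g,u)$. Condition $(*)$ provides fixed points modulo $F$.

**3.8 Lemma:** If $(*)$ holds, there are $g\in H$ and $f\in F$ with $g\Rightarrow gf$. If $\mathfrak h=\mathfrak b+D\mathfrak h$, one can take $f=e$, and $\Sigma$ is regular.

**Proof:** Fix $T>0$ so small that $M=\int_0^Te^{tD}dt$ is invertible on $\mathfrak h$. For $\sigma\in\widehat H$, define
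$$\Phi_\sigma:H\times\operatorname{int}\Omega\times\mathfrak f\to H,\qquad\Phi_\sigma(g,u,Z)=(g\exp Z)^{-1}\big(\sigma\cdot\phi(T,g,u)\big),$$
where $u$ is a constant control. When $\sigma$ is the identity, $\Phi_\sigma(e,0,0)=e$, and the differential at this point is
$$(W,u,Z)\mapsto(e^{TD}-I)W+M\sum_ju_jY_j-Z=M\Big(DW+\sum_ju_jY_j-\frac ZT\Big).$$
It is onto by $(*)$. By the implicit function theorem, $\Phi_\sigma=e$ has a solution for every $\sigma$ near the identity. Choosing such a $\sigma$ in $\operatorname{int}S$ gives $g\Rightarrow g\exp Z$.

If $\mathfrak h=\mathfrak b+D\mathfrak h$, the variable $Z$ can be omitted, and Lemma 2.1 gives regularity. $\square$

**3.9 Proposition:** If $(*)$ holds and $\Sigma$ is not regular, there is a continuum of control sets. All have empty interior and none is dominant.

**Proof:** A control set with interior points would give $H=G$ by Lemma 3.3, and $\Sigma$ would be regular. So all interiors are empty.

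Take $g\Rightarrow gf$ from Lemma 3.8. Choose $p\in H^{-,0}$ and $q\in H^{+,0}$ with $h^+:=gp\in H^+$ and $gq\in H^-$. By Lemma 2.3,
$$h^+\Rightarrow gqf^k=f^kh^-,\qquad h^-:=f^{-k}gqf^k\in H^-.$$
Hence $\Lambda=\{l\in F:h^+\Rightarrow lh^-\}$ is a nonempty open subset of $F$.

We claim that no control set has both $e$ and a point $l\in\Lambda$ in its closure. Such a control set would lie in $H$ by Lemma 3.3. Lemma 2.1 would give $l\rightsquigarrow e$, and then
$$lh^-\rightsquigarrow h^+\Rightarrow lh^-.$$
By the same lemma $\Sigma$ would be regular, which proves the claim. Every point of $F$ is an equilibrium for $u=0$ and so lies in a control set. Therefore no control set is dominant.

By (2), right translations by elements of $F$ carry trajectories to trajectories, so they permute the control sets. Let $\mathcal C_e$ be the control set containing $e$, and let $K=\{l\in F:\mathcal C_el=\mathcal C_e\}$. Since $K\subset\mathcal C_e$, the claim gives $K\cap\Lambda=\emptyset$. So the closure of $K$ is a proper closed subgroup of the connected Lie group $F$, and it has a continuum of cosets. Hence there is a continuum of distinct control sets $\mathcal C_el$. $\square$

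### 3.5 Condition $(*)$ and groups of low dimension

**3.10 Proposition:** Condition $(*)$ holds if $\ker D^2=\ker D$ on $[\mathfrak h,\mathfrak h]$. It also holds if $\dim\mathfrak h\le4$.

**Proof:** Put $\mathfrak m=D\mathfrak h+\mathfrak f\subset\mathfrak n$. The space $\mathfrak b+\mathfrak m$ is $D$-invariant, so it equals $\mathfrak h$ as soon as it is a subalgebra. This happens if $\mathfrak m\supset[\mathfrak h,\mathfrak h]$. It also happens if $\mathfrak m$ contains an ideal of $\mathfrak h$ of codimension at most two, since every subspace of the quotient is then a subalgebra.

If $\ker D^2=\ker D$ on $[\mathfrak h,\mathfrak h]$, this space is the sum of the kernel and the image of the restriction of $D$, and so lies in $\mathfrak m$.

It remains to treat $\dim\mathfrak h\le4$ when $D|_{[\mathfrak h,\mathfrak h]}$ has a nilpotent Jordan block of size at least two. There are three possibilities.

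1. *$\mathfrak n$ is abelian.* Then $\dim\mathfrak n\in\{2,3\}$. For $A\in\mathfrak h$, the map $[D,\operatorname{ad}A]=\operatorname{ad}(DA)$ vanishes on $\mathfrak n$. Hence $\mathfrak i=D\mathfrak n+\mathfrak f$ is an ideal. If $\dim\mathfrak n=3$, then $\dim\mathfrak i\ge2$. If $\dim\mathfrak n=2$, each $\operatorname{ad}A|_{\mathfrak n}$ commutes with a Jordan block and so has a single eigenvalue. When its trace vanishes, $\operatorname{ad}A$ is nilpotent and $A\in\mathfrak n$. Thus $\dim\mathfrak h=3$ and $\dim\mathfrak i=1$. In both cases $\mathfrak i$ has codimension at most two.

2. *$\mathfrak n$ is the three dimensional Heisenberg algebra, with center $\mathfrak z$.* The eigenvalues of $D|_{\mathfrak n}$ have the form $\lambda,\mu,\lambda+\mu$. Two of them vanish, so all do, and $\mathfrak z\subset\mathfrak f$. If $D\mathfrak n\not\subset\mathfrak z$, the identity $[A,DZ]=D[A,Z]-[DA,Z]$ shows that $D\mathfrak n+\mathfrak z$ is an ideal of dimension at least two.

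   Otherwise $D|_{\mathfrak n}=\operatorname{ad}W|_{\mathfrak n}$ for some $W\in\mathfrak n\setminus\mathfrak z$, and $W\in\mathfrak f$. The derivation $D-\operatorname{ad}W$ kills $\mathfrak n$ and takes values in $\mathfrak n$, so its values lie in $\mathfrak z$. Hence $[W,\mathfrak h]\subset\mathfrak m$. Since $\mathfrak m$ equals $\mathbb RW+\mathfrak z$ or $\mathfrak n$, it is an ideal of dimension at least two.

3. *$\mathfrak n=\mathfrak h$ has dimension four.* As $\dim[\mathfrak h,\mathfrak h]\ge2$, there is a basis whose nonzero brackets are $[A,B]=Z_1$ and $[A,Z_1]=Z_2$. Every derivation is triangular in the basis $A,B,Z_1,Z_2$, with diagonal $\lambda,\mu,\lambda+\mu,2\lambda+\mu$. The Jordan block forces $\lambda=\mu=0$ and $DZ_1=cZ_2$ with $c\ne0$. From $DZ_1=[DA,B]+[A,DB]=[A,DB]$ we get $DB\in cZ_1+\mathbb RZ_2$. So $[\mathfrak h,\mathfrak h]\subset D\mathfrak h$. $\square$

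This completes the proof of Theorem 3.1.

**3.11 Remark:** The main theorem of [1] concerns
$$\dot x=u\alpha x,\qquad\dot y=a(x-1)+by+u\beta x,\qquad x>0,$$
with $(a,b)$ and $(\alpha,\beta)$ nonzero. Here $Y_1=(\alpha,\beta)$ and $D(v_1,v_2)=(0,av_1+bv_2)$. Since $\mathfrak h=\operatorname{span}\{Y_1,DY_1\}=\mathfrak b+D\mathfrak h$, the system is regular.

If $\alpha=0$, then $\mathfrak g^0\not\subset\mathfrak h=\{0\}\times\mathbb R$, and there is a continuum of control sets. If $\alpha\ne0$, then either $\mathfrak h=\mathfrak g$, or $DY_1=0$, $b\ne0$ and $\mathfrak h=\mathfrak g^0$. Propositions 3.4 and 3.6, with $\chi=\log x$, give exactly one control set, with nonempty interior precisely under the LARC. This is the theorem of [1].

**3.12 Remark:** Closedness of $H$ cannot be dropped. For $\dot g=uY$ on a two dimensional torus, with $Y$ of irrational slope, the torus is the only control set although the LARC fails. We also note that when $\mathfrak h\neq\mathfrak b+D\mathfrak h$, Theorem 3.1 gives the dichotomy under $(*)$ but no algebraic test for regularity.

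### 3.6 The case where $(*)$ fails

Consider on $\mathbb R^5$ the system
$$\dot x_1=u_1,\quad\dot x_2=x_1,\quad\dot x_3=\tfrac12x_1^2,\quad\dot x_4=x_2+u_2,\quad\dot x_5=x_3+x_1u_2,\tag{5}$$
with $|u_1|,|u_2|\le1$. To obtain dimension ten, add $c\in\mathbb R$ and $z_1,z_2\in\mathbb C$, with a complex control $|v|\le1$:
$$\dot c=0,\qquad\dot z_1=e^{ic}v,\qquad\dot z_2=e^{ic}-1+x_1e^{ic}v.\tag{6}$$
To obtain dimension eleven, add also
$$\dot r=c+u_3,\qquad u_3\in[-(2n-1)\pi,\pi].\tag{7}$$

These are linear control systems. To see this, write $\alpha=(x_1,c)$ and $w=(x_2,x_3,x_4,x_5,z_1,z_2,r)$, and put
$$\begin{aligned}\rho(\alpha)w&=\big(x_2,\ x_3+x_1x_2,\ x_4,\ x_5+x_1x_4,\ e^{ic}z_1,\ e^{ic}(z_2+x_1z_1),\ r\big),\\ \xi(\alpha)&=\big(x_1,\ \tfrac12x_1^2,\ 0,\ 0,\ 0,\ e^{ic}-1,\ c\big),\\ Nw&=(0,\ 0,\ x_2,\ x_3,\ 0,\ 0,\ 0).\end{aligned}$$
Then $\rho$ is a representation of $\mathbb R^2$, and
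$$(\alpha,w)(\alpha',w')=(\alpha+\alpha',\ \rho(\alpha')w+w')$$
defines a simply connected solvable group. Its right-invariant fields are $(\alpha_0,\rho(\alpha)w_0)$, and they include the control fields. The map $N$ commutes with $\rho$, and $\xi(\alpha+\alpha')=\rho(\alpha')\xi(\alpha)+\xi(\alpha')$. So the flow of the drift $(0,Nw+\xi(\alpha))$ consists of automorphisms.

The two smaller groups are obtained by omitting coordinates, and the group of (5) is two-step nilpotent. For (5), $\mathfrak h$ contains $e_1$, $e_4$, $De_1=e_2$, $[e_1,e_2]=\pm e_3$ and $De_3=e_5$. Hence the LARC holds.

**Proof of Theorem 3.2:** 1. We show that $\mathcal M=\{x_1=x_3=0\}$ is the only control set of (5).

Let $x$ lie in a control set, and take $\phi(t_k,x,u_k)\to x$ with $t_k\to+\infty$. The third equation gives $\int_0^{t_k}x_1^2\,dt\to0$. Since $x_1$ is 1-Lipschitz, $\sup_{[0,t_k]}|x_1|\to0$, and so $x_1(0)=0$. Moreover $\dot x_5=x_3(0)+o(1)$ uniformly on $[0,t_k]$, which forces $x_3(0)=0$. Thus every control set lies in $\mathcal M$.

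The set $\mathcal M$ satisfies (i) with $u=0$. To prove (ii) we use two motions starting in $\mathcal M$.

*(A) Changing $(x_2,x_4)$ to any $(x_2',x_4')$.* Choose a $C^1$ piecewise quadratic function $\gamma$ on $[0,1]$ with
$$\gamma(0)=x_2,\qquad\gamma(1)=x_2',\qquad\gamma'(0)=\gamma'(1)=0,\qquad\int_0^1\gamma=0.$$
On $[0,T]$ use $u_1=T^{-2}\gamma''(t/T)$ and $u_2=(x_4'-x_4)/T$, which are admissible for large $T$. Then $x_2(t)=\gamma(t/T)$ and $x_3(t)=\frac1{2T}\int_0^{t/T}\gamma'^2$. As $T\to\infty$ the endpoint tends to
$$(0,\ x_2',\ 0,\ x_4',\ x_5+Q),\qquad Q=\tfrac12\int_0^1(1-s)\gamma'(s)^2ds.$$
The number $Q$ does not depend on $x_5$.

*(B) Changing $x_5$ when $x_2=0$.* Take $\varepsilon>0$ with $1/(4\varepsilon^2)\in\mathbb N$, and $T=1/\varepsilon$. Let $x_1$ be the triangular wave with slopes $\pm1$, amplitude $\varepsilon$ and period $4\varepsilon$, starting at $0$. Put $u_2=\mu\operatorname{sign}x_1$, where $|\mu|\le1$. Then
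$$|x_2(t)|\le\varepsilon^2,\qquad|x_4(T)-x_4(0)|\le\varepsilon,\qquad x_3(t)=\frac{\varepsilon^2t}6+O(\varepsilon^3),\qquad\int_0^Tx_1u_2\,dt=\frac\mu2.$$
In the limit $\varepsilon\to0$ only $x_5$ has changed, by $\frac1{12}+\frac\mu2$. These increments fill a neighborhood of zero, so repetition produces any increment.

To join two points of $\mathcal M$ approximately, use (A) to reach $x_2=0$, then (B) to adjust $x_5$, and then (A) again. Transitivity gives (ii), so $\mathcal M$ is the only control set.

2. For the system (5), (6), the same argument gives $x_1=x_3=0$ on any control set. Along the returning trajectories, $\dot z_2=e^{ic}-1+o(1)$ uniformly, so $c\in2\pi\mathbb Z$. Since $c$ is constant along trajectories, each control set lies in one of the closed sets
$$\mathcal M_j=\{x_1=x_3=0,\ c=2\pi j\},\qquad j\in\mathbb Z.$$
Each $\mathcal M_j$ satisfies (i). With $v=0$, motions (A) and (B) leave $z_1$ and $z_2$ fixed. Motion (B) with $\mu=-\frac16$ and $v=\nu\operatorname{sign}x_1$, $|\nu|\le1$, changes only $z_2$ in the limit, by $\nu/2$. When $x_2=0$ and $u_1=u_2=0$, the control $v$ moves $z_1$ freely and nothing else. Hence the control sets are exactly the $\mathcal M_j$.

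3. Add equation (7), and let $r$ be free in $\mathcal M_j$. As before, each control set lies in some $\mathcal M_j$. If $j\notin\{0,\dots,n-1\}$, then for $c=2\pi j$ the velocity $\dot r$ has constant sign and $|\dot r|\ge\pi$. By (1), $\mathcal M_j$ contains no control set.

If $0\le j\le n-1$, then $-2\pi j$ is an interior point of the range of $u_3$. So $r$ can be held fixed during all the previous motions, and it can be moved freely while the other coordinates rest at $x_2=0$. The control sets are exactly $\mathcal M_0,\dots,\mathcal M_{n-1}$. $\square$
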